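# The Size of the Pareto-Optimal Front in Multi-Objective Multi-Agent Path Finding on Obstacle-Free Grids with Random Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact planners for Multi-Objective Multi-Agent Path Finding return all cost-unique Pareto-optimal solutions, and they are commonly evaluated on grids with independent random edge costs. This article determines how many such solutions there are. We consider $N$ agents with uniformly random starts and destinations on an obstacle-free $L\times L$ grid, with a fixed number $M\ge2$ of objectives and $L\to\infty$. The agents share the edge costs and must avoid conflicts. If the costs are uniform integers from a fixed range and $N\le L^{1/60}$, the number of solutions has order $(NL)^{M-1}$ in probability. If the costs have a positive Lipschitz density on an interval $[a,b]$ with $a>0$, such as the uniform density, and $N=L^{o(1)}$, the number is $L^{2(M-1)+o(1)}$ with high probability. In both models the exponent does not depend on $N$. For the number of root nodes of Multi-Objective Conflict-Based Search, the exponent is at least $(1-o(1))N$ times as large.

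**Note to Practitioners.** An exact planner cannot run faster than it can write its output. On large open maps with random integer costs, we show that this output grows only polynomially with the number of robots, and linearly when there are two objectives. The exponential number of search roots is therefore not forced by the size of the answer. The resolution of the costs also matters: replacing small integers by real numbers roughly squares the number of solutions. These results are asymptotic and do not cover crowded maps or maps with obstacles.

## I. Introduction

Multi-Objective Multi-Agent Path Finding (MOMAPF) asks for conflict-free paths for a team of agents when every action has a vector of costs. Ren, Rathinam and Choset [1] introduced Multi-Objective Conflict-Based Search (MO-CBS), which finds one solution for every Pareto-optimal cost vector. MO-CBS creates a root node for each combination of individually Pareto-optimal paths.

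In their experiments with random integer costs and two objectives, the median numbers of solutions for 2, 4 and 6 agents were 5, 9 and 13. The median numbers of roots were 6, 30 and 249. They drew attention to this discrepancy, and to the difficulty of predicting how hard an instance is without understanding its costs.

Behind both observations lies a basic question: how large is the Pareto-optimal front of a random instance? To our knowledge, its growth exponent on a grid was not known even for one agent. The paths of a grid overlap, so their costs are strongly dependent. With several agents, edges can be used repeatedly, and a local change to one path can cause a conflict much later.

This article answers the question for obstacle-free $L\times L$ grids with random starts and destinations. The following estimates hold in probability and are stated precisely in Corollary 2.

| Edge costs | Agents | Solutions | Roots of MO-CBS |
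|---|---|---|---|
| Uniform on $\{1,\dots,C_{max}\}$, fixed $C_{max}\ge2$ | $N\le L^{1/60}$ | $\Theta((NL)^{M-1})$ | $\ge L^{(M-1-o(1))N}$ |
| Positive Lipschitz density on $[a,b]$, $a>0$ | $N=L^{o(1)}$ | $L^{2(M-1)+o(1)}$ | $\ge L^{(2(M-1)-o(1))N}$ |

The first cost distribution is the one used in [1]. The underlying bounds, Theorems 2 and 3, hold for every well-separated placement of the agents.

The proofs rest on a deterministic result, Theorem 1. For such placements, any collection of individual paths can be made conflict-free with a number of extra actions that is polynomial in $N$ and independent of $L$. For the lower bounds, we then find unit squares that an optimal joint path can pass on either side at equal or almost equal weighted cost. For the upper bound with continuous costs, we shift the costs near a solution so that it becomes Pareto-optimal with a margin.

Sec. II discusses related work, Sec. III defines the model, and Sec. IV reviews two tools. Sec. V treats conflict resolution. Secs. VI and VII analyze integer and continuous costs. Sec. VIII draws the consequences for MO-CBS, and Sec. IX concludes.

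## II. Related Work

### A. Multi-Objective Path Planning

A single agent can have exponentially many Pareto-optimal paths [2]. Grids with random integer costs are a standard test bed for single-agent planners [3], [4].

The closest theory comes from smoothed analysis. Building on [5], Moitra and O'Donnell [6] bounded the expected number of Pareto optima of a problem with $n$ binary variables by $O(n^{2(M-1)})$. Brunsch and Röglin [7] improved the dependence on the density and treated bounded integer variables. For one agent on a grid these results give $O(L^{4(M-1)})$, which is roughly the square of the true value. Brunsch et al. [8] proved a lower bound of $\Omega(n^{M-1})$ for unconstrained binary vectors. They transferred it to a graph problem by choosing different distributions for different edges, a freedom that is absent here.

Our arguments adapt several known ideas. Combining a few choices of very small reduced cost goes back to Lueker's analysis of random knapsacks [9]. Lowering the weights on a solution in order to isolate it appears in Ta-Shma's proof of the isolation lemma [10]. Resampling weights near a shortest path is the method of van den Berg and Kesten [11]. Squares with tied sides are known to produce many shortest paths, and the number of such paths was studied by Nakajima [12]; see also [13]. We use the pattern theorem of Jacquet [13] directly.

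### B. Multi-Agent Path Finding

MO-CBS has been accelerated by better splitting rules [14], [15] and by approximating the front [16]. These works do not determine the size of the front. Deligkas et al. [17] gave a fixed-parameter algorithm with additive error $O(N^5)$ for total distance on general graphs. Their model has one objective and free waiting. Theorem 1 is restricted to grids, but it charges for waiting and controls all objectives at once.

## III. Problem Formulation

Let $G=(V,E)$ be the undirected four-connected $L\times L$ grid, with a self-loop at every vertex to represent waiting. The word *edge* includes self-loops. A *walk* traverses one edge per time step, and a *path* is a walk with no repeated vertex. Distances between vertices are $\ell_1$ distances.

Agent $i\in\{1,\dots,N\}$ follows a walk from its start $v_o^i$ to its destination $v_f^i$. It then occupies the destination at no further cost. Two agents are in *conflict* if they occupy the same vertex at the same time or swap positions in one step. A *solution* $\pi$ is a conflict-free tuple of such walks.

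The *usage vector* $x\in\mathbb Z_{\ge0}^E$ of a tuple of walks counts the traversals of each edge. Each edge has a cost $c(e)\in[a,b]^M$, where $0<a<b$. A solution with usage vector $x$ costs $g(\pi)=\sum_e x_ec(e)$. A vector *dominates* a different vector if it is no larger in every component.

We write $\#\mathrm{Sol}$ for the number of non-dominated solution cost vectors. We write $\#\mathrm{Root}$ for the product of the corresponding numbers for the $N$ single-agent instances. Put $d=M-1\ge1$ and $\beta=b/a$.

All components of all edge costs are independent and follow one of two laws.

- **Integer costs:** the uniform law on $\{1,\dots,C_{max}\}$, where $C_{max}\ge2$ is fixed. Here $a=1$ and $b=C_{max}$.
- **Continuous costs:** a fixed density $f$ that is positive and Lipschitz on $[a,b]$ and zero elsewhere.

**Definition 1 (Spread instance).** An instance is *$\rho$-spread* if $\rho\ge\sqrt L$, $N\le\rho^{1/50}$, and its $2N$ starts and destinations are at distance at least $\rho$ from one another and from the boundary of $G$.

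Let $\ell_i$ be the smaller of the distances from $v_o^i$ to $v_f^i$ and to the boundary, and let $D=\sum_i\ell_i$. In a $\rho$-spread instance, $\ell_i\ge\rho$.

Throughout, $L$ is sufficiently large, and constants depend only on $M$ and the cost law. *With high probability* (whp) means with probability tending to one as $L\to\infty$, uniformly over spread instances.

**Definition 2 (Weight and excess).** Given $w\in[1,2]^M$, the *weight* of an edge is $s(e)=w\cdot c(e)$. The *excess* of a walk is its weight minus the least weight of a walk with the same endpoints. A walk of excess zero is a *geodesic*.

A solution of minimum weight is Pareto-optimal. The excesses of time-disjoint subwalks add up to at most the excess of the whole walk.

We extend the random costs to all of $\mathbb Z^2$. A geodesic joining the endpoints of a $t$-step walk has at most $\beta t$ steps. Hence any subwalk of the first $\ell_i/(2\beta)$ steps of agent $i$ has the same excess in $G$ as in $\mathbb Z^2$.

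## IV. A Brief Review of Two Tools

### A. Pebble Motion

**Fact 1 (Kornhauser, Miller and Spirakis [18]).** Consider a 2-connected graph on $n$ vertices that is not a cycle. Any placement of at most $n-2$ labeled pebbles on distinct vertices can be turned into any other by $O(n^3)$ moves, computable in polynomial time. Each move takes one pebble to an adjacent empty vertex.

### B. Patterns Along Geodesics

A *pattern* consists of a rectangle $\Lambda\subset\mathbb Z^2$, one endpoint on its left side, one on its right side, and an event of positive probability concerning the weights of its non-loop edges. A path *takes* the pattern if, for some translate of $\Lambda$, the translated event holds, the path visits both endpoints, and it stays in the translate between them.

**Fact 2 (Jacquet [13, Theorem 1.4], special case).** Let the weights be i.i.d., bounded, and bounded away from zero. Suppose the minimum of their support has probability at most $1/4$. For every pattern there are $\gamma_1,\gamma_2>0$ such that, for all $v,v'$, the probability that some geodesic from $v$ to $v'$ does not take the pattern is at most $\gamma_1e^{-\gamma_2\|v-v'\|_1}$.

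The hypotheses hold in both cost models for $w=(1,\dots,1)$. Conflicts force agents away from geodesics, so we need a version for walks of small excess.

**Lemma 1.** Let $w=(1,\dots,1)$ and fix a pattern. There are $\alpha,\eta>0$ such that the following holds whp. Every walk in $\mathbb Z^2$ that starts in $V$, has $t\ge\log^2L$ steps, and has excess at most $\eta t$ contains at least $\alpha t$ time-disjoint geodesics that take the pattern.

*Proof.* Tile $\mathbb Z^2$ with $r\times r$ boxes. Call a box *bad* if some $r$-step walk starting in it has excess less than $\eta'$ but is not a geodesic that takes the pattern.

There are finitely many $r$-step walks starting in a box, and the endpoints of an $r$-step geodesic are at least $r/\beta$ apart. By Fact 2, the limit of $\Pr[\text{bad}]$ as $\eta'\downarrow0$ is $O(r^4e^{-\gamma_2r/\beta})$. We can therefore make $\Pr[\text{bad}]$ smaller than any given $p_0>0$ by choosing first $r$ and then $\eta'$. Badness depends only on weights within distance $O(\beta r)$ of the box. Thus the boxes split into $n_0$ classes, with $n_0$ independent of $r$, such that badness is independent within each class.

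Take $\eta\le a/2$. A walk as in the lemma then has endpoints at least $t/(2\beta)$ apart. Cut it into $m=\lfloor t/r\rfloor$ blocks of $r$ steps, ignoring the remainder. The blocks start in at least $m/(5\beta)$ distinct boxes, and there are at most $L^29^m$ possible sequences of starting boxes.

For one such sequence, the probability that at least half of its distinct boxes are bad is at most $2^mp_0^{m/(10\beta n_0)}$. For small $p_0$, a union bound over all sequences and all $t\ge\log^2L$ shows that whp this never happens.

At least $m/(10\beta)$ blocks then start in boxes that are not bad. At most $\eta t/\eta'$ blocks have excess $\eta'$ or more. Taking $\eta\le\eta'/(40\beta r)$ finishes the proof. ∎

## V. Conflict Resolution at Bounded Cost

### A. A Schedule with Few Conflicts

In a *schedule* along given paths, each agent either advances or stands still at each step, until all agents have arrived. A step is *bad* if an agent that has not arrived stands still, or if there is a conflict at the beginning of, during, or at the end of the step.

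**Lemma 2.** Given walks from the starts to the destinations with usage vector $x$, one can find in polynomial time paths $P^1,\dots,P^N$ with the same respective endpoints and usage vector at most $x$, together with a schedule along them that has at most $3N^2$ bad steps.

*Proof.* Write $|P|$ for the number of steps of $P$. Apply two operations as long as possible. The first deletes a closed subwalk. The second applies when $i<j$ and two common vertices $v,v'$ of paths $P^i,P^j$ satisfy $|P^j[v,v']|<|P^i[v,v']|$. It exchanges these two segments, reversing them if necessary.

Neither operation increases the usage vector, and both decrease $\sum_i(N+1-i)|P^i|$. We end with paths satisfying
$$|P^i[v,v']|\le|P^j[v,v']|\quad\text{for all } i<j \text{ and all common vertices } v,v'.\tag{1}$$

The schedule maintains a queue of pairs. A pair $i<j$ joins the queue only once, at the end of the first step in which it has a conflict. If the queue is empty, all agents that have not arrived advance. Otherwise we remove the first pair $(i,j)$ and perform three *pause steps*, in which agents $j,\dots,N$ stand still and the others advance unless they have arrived. There are at most $3\binom N2$ pause steps.

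Suppose $i<j$ have a conflict in a non-pause step, and this is not the first step in which they have one. Their pause has then been completed. We claim that $i$ has already arrived.

If it has not, let $v$ be a vertex that both agents occupy during their first conflict step, and let $v'$ be such a vertex for the present step. Suppose $j$ advances $k$ times strictly between these two steps. Agent $i$ advances whenever $j$ does, and also in their three pause steps. Thus $|P^i[v,v']|\ge k+3$ and $|P^j[v,v']|\le k+2$, contrary to (1).

Hence $j$ enters or leaves the destination of $i$ in this step, which happens at most twice. Each pair therefore accounts for at most three bad non-pause steps. The total number of bad steps is at most $6\binom N2\le3N^2$. ∎

### B. Repairing the Schedule

**Theorem 1 (Conflict resolution).** In a $\rho$-spread instance, let any walks from the starts to the destinations be given, with usage vector $x$. One can compute in polynomial time a solution with usage vector at most $x+x'$, where $x'\ge0$ and $\|x'\|_1\le\Delta=O(N^{21})$.

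*Proof.* Take the schedule of Lemma 2 and consider a maximal run of bad steps. The agents occupy distinct vertices at both ends of the run, and each moves a distance of at most $3N^2$ during it.

Around each agent's position at the beginning of the run, draw a square of radius $3N^2+2$, clipped to $G$. Repeatedly replace two intersecting rectangles by their bounding rectangle. This gives disjoint rectangles with sides at most $11N^3$, each containing the initial and final positions of its agents.

Since the instance is spread, each rectangle contains at most one agent that has already arrived. Such an agent is at distance at least two from the sides. Delete its vertex. What remains is 2-connected, is not a cycle, and has between $N+2$ and $O(N^6)$ vertices.

By Fact 1, applied to all rectangles in parallel, the run can be replaced by $O(N^{18})$ conflict-free steps in which no arrived agent moves. There are at most $3N^2$ runs and $N$ agents, so the replacements use $O(N^{21})$ actions. All other actions are distinct steps of the paths $P^i$. ∎

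**Corollary 1.** In a $\rho$-spread instance with arbitrary costs in $[a,b]^M$:

1. For every $w\in[1,2]^M$, the walks of a minimum-weight solution have total excess $O(N^{21})$ in $G$.
2. Every Pareto-optimal solution has at most $S=3\beta NL$ actions and uses each edge at most $K=N+\beta\Delta=O(N^{21})$ times.

*Proof.* For the first claim, apply Theorem 1 to geodesics.

Applying it to paths with the fewest steps gives a solution with at most $3NL$ actions. This solution dominates every solution with more than $S$ actions.

Finally, delete closed subwalks from a Pareto-optimal solution until only paths remain, and suppose this removes $k$ actions. After Theorem 1 is applied, each cost component is at most its original value plus $b\Delta-ak$. Hence $k\le\beta\Delta$. The paths use each edge at most $N$ times. ∎

**Remark.** For integer costs, the non-dominated sums of individual cost vectors can be computed by dynamic programming in time $(NL)^{O(M)}$, adding one agent at a time. Repairing each sum gives a set of solutions that matches every Pareto-optimal vector of a spread instance up to an additive $O(N^{21})$ in each component.

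## VI. Analysis for Integer Costs

Here and in Sec. VII, we name the corners of a unit square, up to translation, by
$$p=(0,0),\qquad u=(1,0),\qquad u'=(0,1),\qquad q=(1,1).$$
A *passage* is a subwalk $puq$ or $pu'q$, in either direction. Its time is the time of its middle vertex. *Flipping* a passage exchanges $u$ and $u'$, which preserves the timing of the walk.

### A. A Protected Square

Let $w=(1,\dots,1)$. The *level* of an edge is its weight minus $M$. Define a pattern on $[-M,M+1]^2$, with endpoints $(-M,0)$ and $(M+1,1)$, by the following levels.

- The four sides of the square have level 1.
- The edges on the rays going up and left from $u'$, and down and right from $u$, have level 2.
- All other non-loop edges have level 0.

Call the square of an occurrence of this pattern *protected*. Distinct protected squares are vertex-disjoint, because the pattern has no other edges of level 1.

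**Lemma 3.** A geodesic that takes the pattern contains a passage of its square. Moreover, if the middle vertex of a $2M$-step geodesic is the corner $u$ or $u'$ of a protected square, then its two middle steps form a passage.

*Proof.* The two monotone routes between the endpoints that contain a passage have total level 2. Every other monotone route has level at least 3. Every non-monotone route has at least two extra steps, which weigh at least $2M>2$. This proves the first claim.

For the second claim, by symmetry it suffices to exclude that the geodesic uses the edge from $u'$ to $(0,2)$. Consider its other neighbor of $u'$. If this is $q$ or $(-1,1)$, then replacing $u'$ by $(1,2)$ or $(-1,2)$, respectively, lowers the weight.

If it is $p$, the geodesic runs from $p$ through $u'$ and along $j$ edges of the upward ray, where $1\le j\le M$. These edges have total level $1+2j\ge3$. There are three cases.

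- It then turns left. The monotone route from $p$ through $(-1,0)$ and up that column has level 0.
- It then turns right. The monotone route from $p$ through $q$ and up that column has level 2.
- We have $j=M$. The detour along the column to the left has two extra steps and level 0, and $2M<1+2M$.

Each case gives a lighter route, a contradiction. ∎

### B. Flips That Cause No Conflict

Fix a minimum-weight solution, chosen as a function of the weights alone. Consider protected squares whose patterns lie in $G$. A passage of such a square at time $t$ is *clear* if every visit of another agent to $u$ or $u'$ during $[t-1,t+1]$ belongs to a passage in the same direction.

**Lemma 4.** In a $\rho$-spread instance, flipping any set of clear passages gives a solution. Each protected square carries $O(N^{21})$ passages. On the event of Lemma 1, there are $\Omega(D)$ clear passages.

*Proof.* A conflict involving a flipped passage requires another agent to visit $u$ or $u'$ during $[t-1,t+1]$. Flips do not change the times of such visits, so that agent makes a passage in the same direction. It does so at a different time, since otherwise the two agents were already in conflict at $p$. Two such passages have no conflict, whichever sides they use.

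Each repeated visit of an agent to a vertex closes a subwalk of excess at least one. By Corollary 1, each square therefore carries $O(N^{21})$ passages.

The first $\lfloor\ell_i/(2\beta)\rfloor$ steps of agent $i$ have excess $O(N^{21})=o(\ell_i)$. Lemmas 1 and 3 give $\Omega(\ell_i)$ passages among these steps, and so $\Omega(D)$ passages in total. By Lemma 3, a passage can fail to be clear only for one of three reasons.

*The square contains a destination.* This concerns at most $N$ squares, and hence $O(N^{22})$ passages.

*The other agent's visit is within $M$ steps of an end of its walk, or is the middle of a $2M$-step subwalk of positive excess.* Excesses are integers, so there are $O(N^{21})$ such visits. Each affects $O(1)$ passages.

*The other agent makes a passage in the opposite direction, within one time step.* Consider two such encounters of agents $i$ and $j$, at least five steps apart. Let agent $i$ cross from $v_1$ to $v_1'$ in the first, and from $v_2$ to $v_2'$ in the second. The subwalks of $i$ and $j$ spanning the encounters have the forms
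$$v_1\to v_1'\rightsquigarrow v_2\to v_2'\qquad\text{and}\qquad v_1'\to v_1\rightsquigarrow v_2'\to v_2.$$
The middle part of each joins the endpoints of the other. Their excesses therefore add up to at least the weight of the four passages, which exceeds one. A constant fraction of the encounters of $i$ and $j$ are pairwise at least five steps apart. Pairing these consecutively and using Corollary 1 shows that $i$ and $j$ have $O(N^{21})$ encounters.

In total, $O(N^{23})=o(\rho)$ passages are not clear. ∎

**Theorem 2 (Integer costs).** There are constants $\kappa_1,\kappa_2>0$ such that a $\rho$-spread instance with integer costs satisfies, whp,
$$(\kappa_1D)^{M-1}\le\#\mathrm{Sol}\le(\kappa_2NL)^{M-1},\qquad \#\mathrm{Root}\ge\prod_{i=1}^N(\kappa_1\ell_i)^{M-1}.$$

*Proof.* Distinct Pareto-optimal vectors differ in their first $d$ components. By Corollary 1, these components are positive integers of size at most $bS$. This gives the upper bound.

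For the lower bound, condition on weights for which the event of Lemma 1 holds. Let $\mathbf e_1,\dots,\mathbf e_M$ be the unit vectors. The edges of level 1 have independent costs $(1,\dots,1)+\mathbf e_m$, with $m$ uniform. Say that a protected square has *type* $m\le d$ if the cost of $pu'q$ minus the cost of $puq$ is $\mathbf e_m-\mathbf e_M$. Each type has probability at least $M^{-4}$, independently for different squares.

Let $Q_m$ be the number of clear passages of type $m$. By Lemma 4, its mean is $\Omega(D)$ and its variance is $O(N^{21})$ times its mean. By Chebyshev's inequality, all $Q_m$ are $\Omega(D)$, except with probability $O(N^{21}/D)=o(1)$.

Flipping clear passages changes the cost by $\sum_m n_m(\mathbf e_m-\mathbf e_M)$, where each $n_m$ can be chosen freely among $Q_m+1$ consecutive integers. All resulting solutions have minimum weight. Thus $\#\mathrm{Sol}\ge\prod_m(Q_m+1)$.

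For agent $i$ alone, the same argument fails with conditional probability $O(1/\ell_i)$. A union bound over the agents gives the bound on $\#\mathrm{Root}$. ∎

## VII. Analysis for Continuous Costs

For a fixed $w$, continuous costs almost surely have no tied squares. We use near-ties instead, and we vary $w$.

### A. Near-Ties Along an Optimal Solution

Let $s^0(e)=\sum_mc_m(e)$. Its density is continuous, being a convolution of at least two bounded densities. Choose $\mu$, $0<\theta\le a/100$ and $f_0>0$ so that this density is at least $2f_0$ on $I=[\mu-20\theta,\mu+20\theta]$.

Let $\sigma$ be the path $(-1,0),p,u,q,(2,1)$. Define a pattern on $[-1,2]^2$ with the endpoints of $\sigma$. It requires $s^0$ to lie in the middle half of $[\mu,\mu+\theta]$ on $\sigma$, and in the middle half of $[\mu+3\theta,\mu+4\theta]$ on all other non-loop edges. Every other route between the endpoints has at least six steps, or has four steps of which at least two are off $\sigma$. Hence a geodesic taking this pattern contains $\sigma$. Let $\alpha,\eta$ be the constants of Lemma 1.

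We consider $w=(\omega,1)$ with $\omega\in[1,1+\kappa]^d$. Choose the constant $\kappa\in(0,1]$ so small that, for all these $w$,
$$|s(e)-s^0(e)|\le\min\{\theta/4,\ \eta/(4\beta)\}\tag{2}$$
and the density of $s(e)$ is at least $f_0$ on $I$. The latter is possible because dilation is continuous in $L^1$ and $f$ is bounded. All estimates below are uniform in $\omega$.

**Definition 3.** A triple $(v,v',t)$ is *tight* if a lightest $t$-step walk from $v$ to $v'$ in $\mathbb Z^2$ has excess less than $a$.

Such a walk has no closed subwalk, so it is a path and is almost surely unique. Denote it by $W$. We distinguish two kinds of squares along $W$.

- A square is *ready* if $W$ contains its translate of $\sigma$, the edges of $\sigma$ have weights in $[\mu,\mu+\theta]$, and the four non-loop edges at $u'$ have weights in $[\mu+3\theta,\mu+4\theta]$.
- A square is an *$\varepsilon$-switch* if $W$ contains $puq$ in either direction, $s(u'q)\in I$, and $0<s(pu'q)-s(puq)\le\varepsilon$.

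Put $k_0=\lceil d\log_2L\rceil$.

**Lemma 5.** There is a constant $B$ with the following property. Fix $\omega$ and $t\in[L^{1/4},L]$, and put $\varepsilon=B(\log L)/t$. Whp, every tight triple $(v,v',t)$ with $v,v'\in V$ and at least $\alpha t$ ready squares has at least $9k_0$ $\varepsilon$-switches.

*Proof.* Fix $v,v'$. We first show how to turn a ready square into a switch without changing $W$.

The path $W$ does not visit $u'$. Otherwise it would contain a subpath from $u'$ to $p$ or $q$ that includes $puq$. This subpath would weigh at least $2\mu+a$, while a single edge of weight at most $\mu+4\theta$ joins its endpoints. That contradicts tightness.

Resample the weights of the three non-loop edges at $u'$ other than $pu'$. Put $z=s(puq)-s(pu')\in[\mu-4\theta,\mu-\theta]$. With probability at least $f_0^3\theta^2\varepsilon$, the new weight of $u'q$ lies in $(z,z+\varepsilon]$ and the other two new weights lie in $[\mu+13\theta,\mu+14\theta]$. The weight of $u'q$ then falls by at most $8\theta$, and the other two rise by at least $9\theta$.

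Consider any path from $v$ to $v'$ through $u'$. If it uses a raised edge, its new weight exceeds its old weight. Otherwise it contains $pu'q$, and its new weight exceeds the old weight of the flipped walk. In either case, its new weight exceeds the old weight of a walk with the same endpoints and the same number of steps. Paths avoiding $u'$, including $W$, keep their weights.

It follows that the least weight from $v$ to $v'$ does not decrease, so the triple remains tight. Its new minimizer is therefore a path. This path cannot visit $u'$, so it is $W$. The square is now a switch, and at most 16 squares have changed status.

Let $E_j$ be the event that the triple is tight, has at least $\alpha t-16j$ ready squares, and has fewer than $9k_0+16j$ switches. Resampling fixed edges preserves the law of the weights. For every fixed square $Z$, this gives
$$f_0^3\theta^2\varepsilon\,\Pr[E_j,\ Z\text{ is ready}]\le\Pr[E_{j+1},\ Z\text{ is a switch}].$$
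Summing over $Z$ yields
$$\Pr[E_j]\le\frac{9k_0+16(j+1)}{f_0^3\theta^2\varepsilon(\alpha t-16j)}\,\Pr[E_{j+1}].$$
For large $B$, the factor is at most $e^{-5}$ whenever $j<\lceil\log L\rceil$. Hence $\Pr[E_0]\le L^{-5}$. There are $L^4$ choices of $v,v'$. ∎

For a vector $g\in\mathbb R^M$, write $\bar g$ for its first $d$ components.

**Lemma 6.** In a $\rho$-spread instance there is a number $h$, with $1/L\le h=O(N^{21}\rho^{-1}\log^2L)$, such that the following holds whp for each fixed $\omega$. One can choose, from the weights $s$ alone, a minimum-weight solution $\pi$ and $k_0$ passages, any subset of which can be flipped to give a solution. The cost changes $\xi_1,\dots,\xi_{k_0}$ of these flips satisfy $0<w\cdot\xi_j\le h/k_0$. Conditionally on $s$, the vectors $\bar\xi_j$ are independent, bounded by a constant, and have densities bounded by a constant.

*Proof.* Let $\tau=\lfloor\rho/(4\beta)\rfloor$. No two agents can meet during the first $\tau$ steps, whatever they do.

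By Corollary 1, the first $\tau$ steps of agent 1 in $\pi$ have excess $O(N^{21})$. Divide them into a sufficiently large number $O(N^{21})$ of pieces of equal length $t$, ignoring the remainder. Then some piece has excess less than $a$. The length $t=\Theta(\rho/N^{21})\ge L^{1/4}$ can be fixed in advance, independently of $\omega$.

This piece is a lightest $t$-step walk between its endpoints, since any lighter one could replace it without conflict. It is thus the path $W$ of a tight triple. By (2), its excess under $s^0$ is at most $a+(1+\beta)t\eta/(4\beta)\le\eta t$. Lemma 1 and (2) give at least $\alpha t$ ready squares, and Lemma 5 gives $9k_0$ switches. Choose $k_0$ switches with vertex-disjoint squares, and put $h=k_0\varepsilon$. Flipping them causes no conflict, because they occur in the first $\tau$ steps.

Given $s$, the costs of distinct edges remain independent, and hence so do the $\xi_j$. The conditional density of $\bar c(u'q)$ is at most $(\max f)^M/f_0$, since $s(u'q)\in I$. This vector is an independent summand of $\bar\xi_j$, so the same bound holds for the density of $\bar\xi_j$. Finally, $\|\bar\xi_j\|_\infty\le2b$. ∎

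### B. From Near-Ties to Pareto-Optimal Vectors

**Lemma 7.** In a $\rho$-spread instance, whp $\#\mathrm{Sol}=\Omega(h^{-2d}/\log L)$.

*Proof.* Fix $\omega$ and condition on weights for which Lemma 6 holds. The *$\omega$-loss* of a cost vector $g$ is $w\cdot g$ minus the minimum weight of a solution.

Let $k$ be the largest integer with $2^k\le h^{-d}/\log L$. Then $k\le k_0$ and $k\to\infty$. For $J\subseteq\{1,\dots,k\}$, put
$$g_J=g(\pi)+\sum_{j\in J}\xi_j .$$
This is the cost of a solution and has $\omega$-loss at most $h$. Choose a Pareto-optimal vector $g_J^*\le g_J$. Since losses are nonnegative,
$$w\cdot(g_J-g_J^*)\le h,\tag{3}$$
and every component of $g_J-g_J^*$ lies in $[0,h]$.

Call $J$ *isolated* if $\|\bar g_J-\bar g_{J'}\|_\infty>h$ for all $J'\ne J$. Distinct isolated sets give distinct vectors $g_J^*$. Each difference $\bar g_J-\bar g_{J'}$ has bounded density. A given $J$ therefore fails to be isolated with probability $O(2^kh^d)=o(1)$.

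For a small constant $\zeta>0$, call $J$ *surrounded* if, for every unit vector $\nu\in\mathbb R^d$, some $j$ satisfies
$$\nu\cdot(\bar g_{J\triangle\{j\}}-\bar g_J)\le-\zeta .$$
If $J$ is uniformly random, these differences are $\pm\bar\xi_j$ with independent fair signs. For small $\zeta$, the bounds in Lemma 6 give $\Pr[|\nu\cdot\bar\xi_j|\le2\zeta]\le1/2$ for every $\nu$. Each $j$ thus gives a value at most $-2\zeta$ with probability at least $1/4$, independently of the others. A union bound over a sufficiently fine net of the sphere, of constant size, shows that $J$ fails to be surrounded with probability $O((3/4)^k)$.

By Markov's inequality, whp at least half of the sets $J$ are both isolated and surrounded. Call $\omega$ *good* in this case.

Let $J$ be surrounded, and let $w'=(\omega',1)$ with $\omega'\in[1,1+\kappa]^d$ and $\|\omega'-\omega\|_2\ge5h/\zeta$. Taking $\nu$ in the direction of $\omega'-\omega$, we find $j$ with
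$$w'\cdot(g_{J\triangle\{j\}}-g_J)\le h-\zeta\|\omega'-\omega\|_2\le-4h .$$
By (3) and $w'\le2w$, we also have $w'\cdot(g_J-g_J^*)\le2h$. Hence $g_J^*$ has $\omega'$-loss at least $2h$, whereas its $\omega$-loss is at most $h$.

Now take a grid of spacing $5h/\zeta$ in $[1,1+\kappa]^d$. It has $\Omega(h^{-d})$ points, and by Markov's inequality at least half of them are good whp. Each good point contributes at least $2^{k-1}$ Pareto-optimal vectors. By the comparison of losses, no vector is contributed twice. ∎

### C. An Upper Bound

We would like to lower the costs along a Pareto-optimal solution until it beats its competitors by a margin. There are two obstacles. A competitor may use the same edges more often, and some costs are too close to $a$ to be lowered. A convex correction to the objectives handles the first. For the second, we raise nearby small costs instead.

**Lemma 8.** In a $\rho$-spread instance, whp $\#\mathrm{Sol}\le(N^{22}L)^{2d}\log^{2d+1}L$.

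*Proof.* Let $X$ be the set of usage vectors of solutions with $\|x\|_1\le S$ and $\|x\|_\infty\le K$. This set is deterministic, and by Corollary 1 it contains the usage vector of every Pareto-optimal solution.

Condition on the last cost component $c_M$. Almost surely it orders $X$ strictly. Write $y\prec x$ if $c_M\cdot y<c_M\cdot x$. If $x$ is Pareto-optimal, then
$$\text{for every } y\prec x \text{ there is } m\le d \text{ with } c_m\cdot y>c_m\cdot x.\tag{4}$$

*Labels.* Fix a small constant $0<r\le(b-a)/2$ and put $\lambda=(6/r)\log L$. For every $m\le d$ and every edge $e$, independently label $e$ *low for $m$* with probability
$$\chi(c_m(e)),\qquad\text{where}\quad\chi(z)=\frac1{1+e^{\lambda(z-a-r)}} .$$
Otherwise label it *high for $m$*. A *cluster* is a connected component of the edges that are low for a given $m$. Put $R=\lceil3\log L\rceil$. Let $\mathcal G$ be the event that all high costs are at least $a+r/2$, all low costs are at most $b-r/2$, and all clusters have at most $R$ edges.

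Each entry violates one of the first two conditions with probability at most $L^{-3}$. For small $r$, an edge is low with probability at most $1/100$. Each edge meets at most eight others, so it lies in at most $(8e)^R$ connected sets of $R$ edges. Since $|E|\le3L^2$, union bounds show that $\mathcal G$ holds whp.

*A corrected objective.* Fix labels whose clusters have at most $R$ edges, and fix $m\le d$. Say that $x\in X$ *touches* a cluster if the cluster contains a start, or if $x$ uses a high edge incident to it. Let $U(x)$ be the set of edges in the clusters touched by $x$. Every low edge used by $x$ lies in $U(x)$, and $|U(x)|\le(2S+N)R\le3SR$.

With $A=4RK^2+1$, define
$$\Psi_m(y)=A\sum_{e\text{ high}}y_e^2+\sum_{e\text{ low}}(y_e^2-2Ky_e),$$
$$\psi_m(x)_e=\begin{cases}2Ax_e&\text{if } e\text{ is high},\\ 2x_e-2K&\text{if } e\in U(x),\\ 0&\text{otherwise.}\end{cases}$$
Then $\|\psi_m(x)\|_1\le4AS$. For distinct $x,y\in X$, the quantity $\Psi_m(y)-\Psi_m(x)-\psi_m(x)\cdot(y-x)$ equals
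$$A\sum_{e\text{ high}}(y_e-x_e)^2+\sum_{e\text{ low}}(y_e-x_e)^2-2K\sum_{e\text{ low},\ e\notin U(x)}y_e .$$
Every cluster contributing to the last sum is incident to a high edge that is used by $y$ but not by $x$. Each such high edge meets at most two clusters, so it accounts for at most $4RK^2=A-1$ of the subtracted term. Consequently,
$$\Psi_m(y)-\Psi_m(x)-\psi_m(x)\cdot(y-x)\ge\|y-x\|_2^2\ge1.\tag{5}$$

Put $\delta=1/(4AS\lambda)$. For costs $c'=(c_1',\dots,c_d')$ with entries in $[a,b]$, define
$$F_m(y)=c_m'\cdot y+\delta\Psi_m(y).$$
This function does not depend on $x$, and $|F_m(y)|\le(b+1)S$ on $X$. Let $\mathcal B_x$ be the set of such $c'$ for which every $y\prec x$ has some $m$ with $F_m(y)>F_m(x)+\delta$.

Fix $c'$ and partition $\mathbb R^d$ into cubes of side $\delta$. The vectors $(F_1(x),\dots,F_d(x))$ with $c'\in\mathcal B_x$ lie in distinct cubes. Thus
$$\sum_{x\in X}\mathbf 1[c'\in\mathcal B_x]=O((S/\delta)^d).\tag{6}$$

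*The shift.* Suppose $\mathcal G$ and (4) hold, and put $c_m'=c_m-\delta\psi_m(x)$ for each $m\le d$. This shift has $\ell_1$ norm at most $1/\lambda\le r/2$ for each $m$. It does not raise high costs or lower low costs, so all entries stay in $[a,b]$. By (5), for $y\neq x$,
$$F_m(y)-F_m(x)\ge c_m\cdot(y-x)+\delta .$$
Hence $c'\in\mathcal B_x$.

Let $H$ be the joint density of $(c_1,\dots,c_d)$ and the fixed labels. It is a product of factors $f\chi$ and $f(1-\chi)$. For large $L$, the logarithms of these factors are $2\lambda$-Lipschitz on $[a,b]$. Therefore $H(c)\le e^{2d}H(c')$. For fixed $x$ and fixed labels, the map $c\mapsto c'$ is a translation, so
$$\int\mathbf 1[\mathcal G\text{ and (4)}]\,H\le e^{2d}\int_{\mathcal B_x}H .$$
Sum over $x$ using (6), and then over the labels. This gives
$$\mathbb E[\#\mathrm{Sol}\cdot\mathbf 1_{\mathcal G}]=O((S^2A\lambda)^d)=O\big((N^{44}L^2\log^2L)^d\big).$$
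Markov's inequality completes the proof. ∎

**Theorem 3 (Continuous costs).** A $\rho$-spread instance with continuous costs satisfies, whp,
$$\frac{(\rho/N^{21})^{2(M-1)}}{\log^{4M-2}L}\le\#\mathrm{Sol}\le(N^{22}L)^{2(M-1)}\log^{2M-1}L .$$
In particular, for fixed $N$ and $\rho=\Omega(L)$, the front has $L^{2(M-1)}$ vectors up to polylogarithmic factors.

*Proof.* Combine Lemmas 7 and 8 with the bound on $h$ in Lemma 6. ∎

## VIII. Consequences for MO-CBS

**Corollary 2.** Let the starts and destinations be independent and uniform on the $L\times L$ grid, and independent of the costs.

1. Suppose the costs are integer and $N\le L^{1/60}$. For every $\gamma>0$ there is a constant $C$ such that, for all large $L$, with probability at least $1-\gamma$,
$$C^{-1}(NL)^{M-1}\le\#\mathrm{Sol}\le C(NL)^{M-1}.$$
Moreover, $\#\mathrm{Root}\ge L^{(M-1-o(1))N}$ with probability $1-o(1)$.
2. Suppose the costs are continuous and $N=L^{o(1)}$. With probability $1-o(1)$,
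$$\#\mathrm{Sol}=L^{2(M-1)+o(1)}\quad\text{and}\quad\#\mathrm{Root}\ge L^{(2(M-1)-o(1))N}.$$

*Proof.* Put $\rho=L/(N\log L)$. Then $\rho\ge\sqrt L$ and $N\le\rho^{1/50}$. The instance fails to be $\rho$-spread with probability $O(N^2\rho^2/L^2+N\rho/L)=o(1)$.

For each agent, $\Pr[\ell_i\le zL]=O(z+1/L)$. Markov's inequality gives $D\ge zNL/2$, except with probability $O(z+1/L)$. It also shows that, with probability $1-o(1)$, all but $o(N)$ agents have $\ell_i\ge L/\log L$. Theorem 2 now gives the first claim.

For the second claim, apply Theorem 3 to the whole instance and to each agent alone. Each agent has $L^{2d-o(1)}$ Pareto-optimal vectors with probability $1-o(1)$. By Markov's inequality, all but $o(N)$ agents do so with probability $1-o(1)$. Every other agent has at least one. ∎

**Remark.** Both MO-CBS and its tree-by-tree variant, as specified in [1], eventually generate every root. The bounds on $\#\mathrm{Root}$ are therefore lower bounds on their running times, whatever low-level planner is used. For $M=2$ and integer costs, the front grows linearly in $N$. The medians quoted in Sec. I show the same trend, although they were measured on a small map with obstacles, which our theorems do not cover.

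## IX. Conclusion and Future Work

This article determined the growth of the Pareto-optimal front for well-separated agents on large obstacle-free grids with independent random costs. The exponent of the map's side length is $M-1$ for integer costs from a fixed range. It is $2(M-1)$ for costs with a positive Lipschitz density on an interval bounded away from zero. Conflicts do not change these exponents, while the roots of MO-CBS multiply from one agent to the next.

Several questions remain open. The powers of $N$ in Theorem 1 have not been optimized, and for continuous costs we have not determined the sharp dependence on $N$. When $C_{max}$ grows with $L$, we conjecture that a fixed team has $(L\min\{C_{max},L\})^{M-1+o(1)}$ solutions. Maps with obstacles need a different repair argument, since corridors can force long waits. Finally, the size of the output leaves room for an exact planner whose running time on these instances has an exponent independent of $N$. Theorem 1 achieves this for integer costs only up to an additive error.
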